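# An Exponential Gap in the Disturbance Rejection of Receding Horizon Games for Demand-Side Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible loads let a distribution grid ride through drops in supply by running up a bounded energy debt. We ask how much more debt a feedback policy must allow than a clairvoyant schedule, when $M\ge2$ prosumers without batteries share a time-varying upper load limit. For the receding horizon game of Hall, Belgioioso, Liao-McPherson and Dörfler, the worst-case factor is at least $2^M$. This holds for every horizon $N\ge2$, with exact forecasts, however the time-invariant price rates and strongly convex individual discomfort costs are tuned. The example uses widely differing debt tolerances. For $N=2$ the bound is tight within a factor of two. Additional coupling constraints on the debts lower the factor to $M$ for every horizon, and no deterministic policy with a given finite preview can guarantee less.

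## I. Introduction

When a line fault reduces the power available to a distribution grid, prosumers can postpone consumption. Each of them tolerates only a limited backlog. The way a shortfall is divided today therefore determines whether the next one can be absorbed.

Hall et al. [1] divide it by a receding horizon game (RHG). At each step, the prosumers compute a variational generalized Nash equilibrium (v-GNE) under a shared load limit and apply its first input. The authors prove practical stability and recursive feasibility for constant parameters and symmetric prices. They expect some robustness to varying parameters, and they simulate the rejection of a 60% drop in the limit.

We determine how far the feasibility guarantee extends to varying limits. Suppose a clairvoyant could meet all limits with the debt of each prosumer $v$ bounded by $D_v$. We seek the smallest factor $K$ for which a feedback policy can meet them with bounds $KD_v$. For $M\ge2$ flexible loads without batteries, we make three contributions:

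1. For every horizon $N\ge2$ and every $K<2^M$, we construct a fleet on which the RHG fails under every time-invariant tuning. For $N=2$ and exact forecasts, suitable weights achieve $K=2^{M+1}$ on every fleet.
2. We give reserve constraints with which the RHG achieves $K=M$, whatever the horizon, prices and weights.
3. We show that no deterministic policy with a given finite preview guarantees $K<M$, even when nominal demands are constant.

Later work on RHGs concerns stability [2]–[4] and additive uncertainty [5]. To our knowledge, it gives no bound of the kind sought here. In demand response, causal dispatch can match a clairvoyant if reserves are never replenished [6], but not in general [7]. The related price of causality [8] compares procurement costs.

The closest results come from scheduling. In the variable-processor cup game, the optimal backlog is $\Theta(M)$ and the greedy rule attains it [9], [10]. There, all cups count equally and the adversary also chooses the demands. We allow arbitrary tolerances, find the exact constant, and disturb only the shared limit. Andrews and Zhang [11] showed that Max-Weight scheduling can build exponential queues when an adversary controls user-dependent transmission rates, and that tracking the adversary's schedule avoids this. In our model a unit of power serves everyone equally, and the lower bound survives retuning. Our upper bounds use invariants indexed by subsets, an idea found in [9], [12], and a standard saturation argument for submodular functions [13].

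*Notation:* The set of prosumers is $\mathcal A=\{1,\dots,M\}$. For a vector $x$ indexed by $\mathcal A$ and $S\subseteq\mathcal A$, $x(S)$ is the sum of its entries over $S$. A set function $b$ is submodular if $b(S\cup S')+b(S\cap S')\le b(S)+b(S')$ for all $S,S'$.

## II. Modelling

We use the model of [1] without batteries.

### A. Flexible consumption

Prosumer $v$ consumes $e^v_t\in[\underline e^v,\bar e^v]$, generates $g^v_t$, and draws the load $l^v_t=e^v_t-g^v_t\in[0,\bar l^v]$. Let $w^v_t=e^v_t-e^{v,\rm ref}_t$ be its deviation from nominal consumption. The *debt* $y^v$, which is the negative of the shift state of [1], obeys

$$y_{t+1}=y_t-w_t,\qquad y_0=0. \tag{1}$$

The local constraints amount to $w^v_t\in[\underline w^v_t,\bar w^v_t]$. We assume that nominal consumption is locally admissible, so $\underline w_t\le0\le\bar w_t$.

### B. Load limit

The aggregate load $L_t=L^{\mathcal P}_t+l_t(\mathcal A)$ may not exceed $\bar L_t$. We assume that the passive load $L^{\mathcal P}_t$ is bounded and covers the positive lower limit of [1], which therefore plays no role. Let $c_t$ be $\bar L_t$ minus the nominal aggregate load. The input constraints are

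$$\underline w_t\le w_t\le\bar w_t,\qquad w_t(\mathcal A)\le c_t. \tag{2}$$

A *fleet* consists of tolerances $D_v>0$ and all the data above except the limits. A limit sequence $(c_t)$ is *rejectable* if some solution $z$ of (1)–(2) satisfies $|z^v_t|\le D_v$ for all $v$ and $t$. We call $z$ a *clairvoyant schedule*.

### C. Prosumer costs

The stage cost of prosumer $v$ is

$$(\rho^v_1L_t+\rho^v_2)\,l^v_t+\psi_v(y^v_t). \tag{3}$$

The price rates $\rho^v_1,\rho^v_2$ are positive. The discomfort $\psi_v$ is differentiable, strongly convex and minimal at $0$. In [1], $\psi_v(y)=\gamma_vy^2$. A *tuning* is a time-invariant choice of the rates and discomfort costs.

## III. Game-Theoretic MPC

### A. The receding horizon game

At time $t$, each prosumer minimizes the sum of (3) over the steps $t,\dots,t+N-1$, subject to (1), (2) and

$$|y^v_{t+k}|\le KD_v,\qquad k=1,\dots,N. \tag{4}$$

Forecasts over the horizon are exact unless stated otherwise. The pseudo-gradient $G$ stacks each prosumer's cost gradient with respect to its own inputs. A feasible plan is a v-GNE if $G^\top d\ge0$ for every feasible direction $d$. Since $G$ is continuous and the feasible set is compact and convex, a v-GNE exists whenever the game is feasible.

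The RHG selects a v-GNE by any deterministic rule based on the information available at time $t$, and applies its first input. It *achieves the factor* $K$ on a fleet if, for every rejectable limit sequence, the game is feasible at all times.

### B. Reserve constraints

Let $\mathcal Z_t$ be the set of endpoints $z_t$ of those solutions of (1)–(2) that respect the tolerances $D_v$ up to time $t$. For $S\subseteq\mathcal A$, define

$$m_t(S)=\min_{z\in\mathcal Z_t}z(S),\qquad \chi(S)=\sum_{u\in S}\sum_{v\notin S}\min\{D_u,D_v\},\qquad b_t=m_t+\chi,$$

$$\mathcal Y_t=\{y:\ y^v\ge-MD_v\ \ \forall v,\quad y(S)\le b_t(S)\ \ \forall S\}.$$

Thus each group may owe at most $\chi(S)$ more than the least it could owe in hindsight. Since $b_t(\{v\})\le MD_v$, every $y\in\mathcal Y_t$ satisfies $|y^v|\le MD_v$.

The *RHG with reserves* adds the coupling constraint $y_{t+1}\in\mathcal Y_{t+1}$ to the game at time $t$. This constraint uses only data up to time $t$ and no information on costs.

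## IV. Closed-Loop Feasibility

Our main result is that no tuning of the original RHG avoids an exponential factor.

**Theorem 1.** *Let $M\ge2$, $N\ge2$ and $1\le K<2^M$. There is a fleet with periodic data on which the RHG does not achieve the factor $K$, for any tuning and any selection rule.*

*Proof.* See Appendix A.

The tuning may depend on the fleet, and the limit takes only four values. The tolerances in the example grow geometrically. The next result shows that, for $N=2$, many distinct tolerances are needed and the bound is nearly exact.

**Theorem 2.** *Fix a fleet and price rates. Let $n$ be the number of distinct values of $D(S)$ over nonempty $S\subseteq\mathcal A$, and let $K>2n$. For all sufficiently large $\Gamma$, the RHG with $N=2$ and $\psi_v(y)=\Gamma y^2/D_v$ achieves the factor $K$.*

*Proof.* See Appendix B.

Since $n\le2^M-1$, the worst-case factor of the best-tuned RHG with $N=2$ lies between $2^M$ and $2^{M+1}$. The reserve constraints remove this exponential growth, because of the following structure.

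**Proposition 1.** *If $\mathcal Z_{t+1}\ne\varnothing$, then:*

*(i) $b_{t+1}$ is submodular;*

*(ii) for every $y\in\mathcal Y_t$, some $w$ satisfying (2) at time $t$ gives $y-w\in\mathcal Y_{t+1}$.*

**Theorem 3.** *The RHG with reserves achieves the factor $M$ for every fleet, horizon, tuning and selection rule. This remains true if only the current limit is known and all later $c_k$ are forecast to be nonnegative.*

*Proof.* See Appendix C for both statements.

The second claim covers faults that arrive without warning. No other control architecture improves on the factor $M$.

**Theorem 4.** *Let $M\ge2$, $N\ge1$ and $1\le K<M$. There is a fleet with constant data on which no deterministic policy that chooses $w_t$ from $c_0,\dots,c_{t+N-1}$ maintains (2) and $|y^v_t|\le KD_v$ for all rejectable limit sequences.*

*Proof.* See Appendix D.

**Remark 1.** The $2^M$ reserve inequalities need not be listed. Each $m_t(S)$ is the value of a linear program of size $O(Mt)$. By Proposition 1(i), finding a violated inequality is a submodular minimization, which takes polynomial time [13].

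**Remark 2.** The constraint for $S=\mathcal A$ makes prosumers build up credit in calm periods. The RHG with reserves therefore need not approach the steady state of [1]. Theorem 3 concerns feasibility only.

## V. Illustrative Example

Two prosumers already show the mechanism behind Theorem 1. Let $D_1\ll D_2$ and neglect the bills. When both are flexible, the v-GNE moves debt towards the one with the lower marginal discomfort.

A fault gives prosumer 1 a debt of about $2D_1$. It passes part of this to prosumer 2 and then recovers. After many repetitions, prosumer 2 has the marginal discomfort that prosumer 1 has at debt $2D_1$. Prosumer 2 is then curtailed and pushes prosumer 1 back to this debt, while the clairvoyant holds full credit for prosumer 1. One more fault brings the debt to about $4D_1$. Each further prosumer doubles the effect.

For ten prosumers, the fleet size simulated in [1], the worst-case factor is at least $1024$ without reserves and exactly $10$ with them. The limit sequences that force the first figure are long and adversarial, so it does not describe typical operation.

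## VI. Conclusion

For flexible loads under a varying upper limit, a receding horizon game can need $2^M$ times the debt tolerance of a clairvoyant, and tuning individual costs does not help. Coupling constraints on group debts reduce the factor to $M$, which is optimal. It remains open to extend the upper bounds to leaky batteries, and to bound the unmodified game from above for $N>2$.

## Appendix

### A. Proof of Theorem 1

The proof has four steps: we define the fleet, describe the limit sequences, prove a transfer lemma, and apply it to each prosumer in turn.

**1. The fleet.** Write $F_j=2D_j-1$. Since $K<2^M$, we can choose positive integers $D_1,\dots,D_M$ with

$$2^{M-1}F_1\ge KD_1,\qquad F_j\ge1+2K\sum_{i<j}D_i. \tag{5}$$

All prosumers have $e^v\in[0,2]$ and $\bar l^v=2$. An *available* prosumer has $g^v_t=0$ and $e^{v,\rm ref}_t=1$, so $w^v\in[-1,1]$. An unavailable one has $g^v_t=e^{v,\rm ref}_t=2$, which forces $w^v=l^v=0$. The passive load is $4$ minus the number of available prosumers, so $L=4+w(\mathcal A)$.

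A *slot* is a step with one or two available prosumers. Every slot is followed by $N-1$ steps with nobody available and $c=0$. A *period* contains, for each pair $\{u,v\}$, a *block* of three slots with available sets $\{u,v\},\{u\},\{v\}$. It ends with one *closing slot* $\{v\}$ for each $v$. The period repeats forever.

**2. The limits.** By default, $c$ takes the values $(-2,1,1)$ in each block and $0$ in each closing slot. In each period we may make one change:

- *share* between $u$ and $v$: their block gets $(0,0,0)$;
- *load* $v$: its closing slot gets $-1$;
- *unload* $v$: its closing slot gets $+1$.

A decision made in a slot sees no later slot. We may therefore choose each period after observing the previous one. Since the RHG is deterministic, this defines a fixed limit sequence.

The clairvoyant splits $c$ equally among the available prosumers. At the end of a period, $z^v$ equals the number of loads of $v$ minus the number of unloads. We will keep this number in $[-D_v,D_v-1]$. A default block raises it temporarily by one, so every sequence we use, continued by default periods, is rejectable.

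Suppose that the RHG achieves the factor $K$. Then (2) and (4) give two facts.

- **(a)** No debt decreases over a default block, or in a one-prosumer slot with $c=0$. A load raises the debt by one, and an unload lowers it by at most one. Sharing does not decrease the sum of the two debts.
- **(b)** At the end of every period, $y^v\le KD_v-1$ for all $v$. Otherwise a subsequent default period would be infeasible.

In a slot, only the current inputs are free, and all predicted states equal $y_+=y-w$. For an available prosumer,

$$G^v=\rho^v_1\big(w(\mathcal A)+w^v\big)-p_v(y^v_+),\qquad p_v(y)=(N-1)\psi_v'(y)-5\rho^v_1-\rho^v_2.$$

Each $p_v$ is a continuous increasing bijection of $\mathbb R$ with $p_v(0)<0$. Put $x_0=p_1^{-1}(0)>0$ and $P(\lambda)=p_1(x_0+\lambda)$, so that $P(0)=0$. Define the *level* $\theta_v$ of prosumer $v$ by $P(\theta_v)=p_v(y^v)$. It increases with $y^v$, and $\theta_1=y^1-x_0$. We add a fictitious index $0$ with $\theta_0\equiv0$.

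**3. Transferring debt.** Let $a_0=0$ and $a_j=2^{j-1}$ for $j\ge1$.

**Lemma 1.** *Let $0\le j<r\le M$ and $s\ne r$, where either $s>j$ and $\lambda>0$, or $s=0$ and $\lambda=0$. Let $\lambda'<\lambda+a_jF_1$. Suppose that $z^v=-D_v$ for $1\le v\le j$ at the start of a period. Then some finite sequence of periods ends with $\theta_r\ge\lambda'$ or $\theta_s<\lambda$.*

*This sequence shares only among prosumers in $\{1,\dots,j,s,r\}$. It loads and unloads only prosumers $v\le j$, keeps their $z^v$ in $[-D_v,D_v-1]$ at period ends, and returns it to $-D_v$.*

By (a), such a sequence decreases neither the total debt of the prosumers in $\{1,\dots,j,s,r\}$ nor the debt of any other prosumer.

*Proof.* We use induction on $j$.

*Case $j=0$, $s=0$.* Here $P(\lambda')<0$. Choose $\eta\in(0,1)$ with $2\rho^r_1\eta<-P(\lambda')$, and run default periods. Suppose a period ends with $\theta_r<\lambda'$. If $w^r>-\eta$ in the closing slot of $r$, then $G^r>0$, while lowering $w^r$ is feasible by (b). This contradicts the v-GNE condition. Hence $y^r$ rises by at least $\eta$ in each such period, and by (4) there are finitely many.

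*Case $j=0$, $s\ne0$.* Let $\varepsilon=\frac12\min\{P(\lambda),P(\lambda)-P(\lambda')\}>0$. Choose $\eta\in(0,1)$ with

$$(\rho^s_1+2\rho^r_1)\eta<\varepsilon,\qquad p_s\big(p_s^{-1}(P(\lambda))-\eta\big)\ge P(\lambda)-\varepsilon.$$

Share repeatedly between $s$ and $r$. Consider a period that starts with $\theta_s\ge\lambda$ and ends with $\theta_r<\lambda'$. By (a), $\theta_s\ge\lambda$ just before the slot $\{s,r\}$. By (a) and (b), $\theta_r<\lambda'$ and $y^r<KD_r$ just after it.

Suppose $w^r>-\eta$ in this slot. Then $w^s<\eta$, and therefore

$$p_s(y^s_+)>0,\qquad y^s_+>0,\qquad p_s(y^s_+)-p_r(y^r_+)\ge\varepsilon.$$

If $w(\mathcal A)<0$, raising $w^s$ is feasible, so $G^s\ge0$ and $w(\mathcal A)+w^s>0$. Thus $-\eta<w(\mathcal A)\le0$ in all cases, and

$$G^s-G^r\le(\rho^s_1+2\rho^r_1)\eta-\varepsilon<0.$$

Raising $w^s$ and lowering $w^r$ equally is feasible, which is a contradiction. Again $y^r$ rises by at least $\eta$ in each such period, so there are finitely many.

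*Case $j\ge1$.* Choose $\mu$ and $\nu>0$ with

$$\mu<\lambda+a_{j-1}F_1,\qquad\lambda'<\nu+a_{j-1}F_1.$$

For $j\ge2$ we take $\nu=\mu$, which is possible because $a_j=2a_{j-1}>0$. For $j=1$ we take $\nu\in(\max\{0,\lambda'\},\lambda+F_1)$ and $\mu\in(\nu-F_1,\lambda)$. Repeat the following cycle.

1. Apply case $j-1$ with $(s,j,\lambda,\mu)$ in place of $(s,r,\lambda,\lambda')$. Stop if $\theta_s<\lambda$. Otherwise $\theta_j\ge\mu$.
2. Load $j$ exactly $F_j$ times.
3. Apply case $j-1$ with $(j,r,\nu,\lambda')$.
4. Unload $j$ exactly $F_j$ times. Stop if $\theta_r\ge\lambda'$.

The debt $y^r$ does not decrease in stages 1, 2 and 4. In a cycle that does not stop, stage 3 therefore ends with $\theta_j<\nu$.

If $j\ge2$, prosumer $j$ has then lost more than $F_j$ in stage 3. By (4) and (5), prosumers $1,\dots,j-1$ gained at most $F_j-1$ in total, so $y^r$ rose by at least one. If $j=1$, prosumer 1 lost more than $\mu+F_1-\nu>0$, and $y^r$ rose by at least this amount. Since $y^r$ is bounded, the repetition stops. ∎

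**4. Conclusion.** First unload each $v$ exactly $D_v$ times. Fix $0<\varepsilon<\min\{1,x_0/M\}$ and set

$$\lambda_{M+1}=0,\qquad\lambda_j=\lambda_{j+1}+a_{j-1}F_1-\varepsilon.$$

Then $\lambda_j>0$ for $2\le j\le M$. For $j=M,\dots,1$ in turn, apply case $j-1$ of Lemma 1 with $r=j$, $\lambda=\lambda_{j+1}$ and $\lambda'=\lambda_j$. Use $s=0$ if $j=M$, and $s=j+1$ otherwise. Afterwards, load $j$ exactly $F_j$ times.

The outcome $\theta_s<\lambda$ cannot occur. For $s=0$ this is clear. Prosumer $s=j+1$ was loaded $F_{j+1}$ times after reaching level $\lambda_{j+1}$. It would have to lose more than $F_{j+1}$, which by (5) exceeds what prosumers $1,\dots,j$ can gain.

Each prosumer $j$ thus reaches level $\lambda_j$. After the last load,

$$y^1\ge x_0+\lambda_1+F_1=x_0+2^{M-1}F_1-M\varepsilon>KD_1,$$

which contradicts (4). ∎

### B. Proof of Theorem 2

Write $K=(2+\varepsilon)n$. Loads are bounded, so all marginal bills $\rho^v_1(L+l^v)+\rho^v_2$ lie in some interval $[0,B]$. Take $\Gamma>B/\varepsilon$.

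Let $0=d_0<d_1<\dots<d_n$ be the values of $D(S)$, and put $s_i=(2+\varepsilon)(n-i+1)-1$ for $1\le i\le n+1$. Let $h$ be the concave function with $h(0)=0$ and slope $s_i$ on $[d_{i-1},d_i]$. Fix a clairvoyant schedule $z$ and put $\delta=y-z$. We prove by induction that

$$\delta_t(S)\le h(D(S))\quad\text{for all }S. \tag{6}$$

This holds at $t=0$. Assume it at time $t$. In particular, $\delta^v_t\le s_1D_v=(K-1)D_v$.

**1. Feasibility.** Copy the clairvoyant's inputs, lowering $w^v$ just enough whenever $y^v$ would fall below $-KD_v$. A lowered input is nonnegative and hence admissible. This plan preserves $\delta^v\le(K-1)D_v$, so it satisfies (4).

**2. Invariance.** Consider a v-GNE, with planned states $y_{t+1},y_{t+2}$. Suppose $S$ maximizes $\delta_{t+1}(S)-h(D(S))$ with a positive value, and let $D(S)=d_i$. Comparing $S$ with $S\setminus\{v\}$ and $S\cup\{r\}$, and using concavity, gives

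$$\delta^v_{t+1}\ge s_iD_v\quad(v\in S),\qquad\delta^r_{t+1}\le s_{i+1}D_r\quad(r\notin S).$$

Consequently,

$$y^v_{t+1}/D_v\ge s_i-1\ge\varepsilon,\qquad y^r_{t+1}/D_r\le s_i-1-\varepsilon<K. \tag{7}$$

Since $\delta(S)$ increased, some $v\in S$ consumes less than the clairvoyant at time $t$. Raise $w^v_t$ at unit rate. If the limit is tight at time $t$, some $r\notin S$ consumes more than the clairvoyant, and we also lower $w^r_t$ at unit rate. By (7), this direction respects the bounds on $y_{t+1}$. Two corrections, also at unit rate, make it respect those on $y_{t+2}$.

- Suppose $r$ is used and $y^r_{t+2}=KD_r$. Then $\delta^r_{t+2}\ge(K-1)D_r>\delta^r_{t+1}$. So $r$ consumes less than the clairvoyant at time $t+1$, and we raise $w^r_{t+1}$. If the limit at $t+1$ is tight, some $u$ consumes more than the clairvoyant at that time, and we lower $w^u_{t+1}$. This can be blocked only if $y^u_{t+2}=KD_u$. In that case $\delta^u_{t+1}>\delta^u_{t+2}\ge(K-1)D_u\ge\delta^u_t$. Hence $u\in S$, and $u$ consumes less than the clairvoyant at time $t$. We then choose $v=u$, which leaves $y^u_{t+2}$ unchanged.
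- Suppose $y^v_{t+2}=-KD_v$ and $w^v_{t+1}$ has not already been lowered. Then $w^v_{t+1}>0$ by (7), and we lower it.

The resulting direction $d$ is feasible and raises at most two inputs. The cost does not depend on $y_{t+2}$, so (7) gives $G^\top d\le2B-2\Gamma\varepsilon<0$. This contradiction proves (6) at time $t+1$. ∎

### C. Proofs of Proposition 1 and Theorem 3

Write $m=m_{t+1}$ and $b=b_{t+1}$. Adding an element $v$ to a set changes $m$ by at most $D_v$ and $\chi$ by at most $(M-1)D_v$.

**(i)** Given $S$ and $S'$, let $Q=S\setminus S'$ and $Q'=S'\setminus S$. We have $m(S\cap S')\le m(S)+D(Q)$ and $m(S\cup S')\le m(S')+D(Q)$. By symmetry,

$$m(S\cap S')+m(S\cup S')-m(S)-m(S')\le2\min\{D(Q),D(Q')\}.$$

On the other hand,

$$\chi(S)+\chi(S')-\chi(S\cap S')-\chi(S\cup S')=2\sum_{u\in Q}\sum_{v\in Q'}\min\{D_u,D_v\}.$$

The double sum is at least $\min\{D(Q),D(Q')\}$. This is trivial if either set is empty. Otherwise, suppose the largest tolerance in $Q\cup Q'$ belongs to $v\in Q'$. The terms containing $v$ already sum to $D(Q)$. The other case is symmetric, so $b$ is submodular.

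**(ii)** Every point of $\mathcal Z_{t+1}$ is reached from $\mathcal Z_t$ by an input satisfying (2). Together with $y\in\mathcal Y_t$, this gives

$$b(S)\ge y(S)-\min\{\bar w_t(S),\ c_t-\underline w_t(\mathcal A\setminus S)\}. \tag{8}$$

Start from $x^v=\max\{y^v-\bar w^v_t,-MD_v\}$. Then $x\le y-\underline w_t$, because $\underline w_t\le0$. Given $S$, let $S_2=\{v\in S:x^v=-MD_v\}$ and $S_1=S\setminus S_2$. By (8),

$$x(S)\le b(S_1)-MD(S_2)\le b(S),$$

so $x\in\mathcal Y_{t+1}$.

Now raise the coordinates of $x$ one at a time, as far as $x\le y-\underline w_t$ and $x\in\mathcal Y_{t+1}$ allow. Afterwards, every $v$ satisfies $x^v=y^v-\underline w^v_t$ or lies in a set $S$ with $x(S)=b(S)$. By submodularity, the union $T$ of all such sets also satisfies $x(T)=b(T)$. The input $w=y-x$ meets the local bounds, and (8) gives

$$w(\mathcal A)=y(T)-b(T)+\underline w_t(\mathcal A\setminus T)\le c_t.$$

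**Theorem 3.** On a rejectable sequence every $\mathcal Z_t$ is nonempty, and $y_0\in\mathcal Y_0$. Suppose $y_t\in\mathcal Y_t$. With exact forecasts, $N$ applications of (ii) give a feasible plan. With nonnegative forecasts, one application followed by $w=0$ does. Hence a v-GNE exists, and the reserve constraint ensures $y_{t+1}\in\mathcal Y_{t+1}$. ∎

### D. Proof of Theorem 4

We draw the limits at random and show that every policy fails on some rejectable realization.

**1. The fleet and the limits.** Let $e^v\in[0,1]$, $\bar l^v=1$ and $g^v=0$, with a constant passive load. Set $e^{v,\rm ref}=1-v/M$ for $v<M$, and $e^{M,\rm ref}=1/2$. Choose an integer $D_M=\Delta$ and $\varepsilon>0$ with

$$\Delta>K\Delta/M+N/2+M^2(K+1)\varepsilon. \tag{9}$$

For $v<M$, let $D_v=\varepsilon R$, where $R$ is a large integer.

There are $R$ epochs of $4\Delta$ steps each. In epoch $i$ the limit is $e(\mathcal A)\le k_i$. Here $(k_i)$ is the simple random walk on $\{0,\dots,M\}$ that starts at $M$ and always steps inwards from an endpoint. After epoch $R$ the limit is $M$, which admits nominal consumption. Put $\sigma_i=k_{i+1}-k_i\in\{\pm1\}$ and $\sigma_0=0$.

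**2. The clairvoyant.** In epoch $i$, set $e^M=\frac12-\frac14(\sigma_i-\sigma_{i-1})$. For $v<M$, set

$$e^v=\begin{cases}1,&v<k_i,\\1-e^M,&v=k_i,\\0,&v>k_i.\end{cases}$$

This meets the limit, since $k_i=0$ implies $e^M=0$. It keeps $|z^M|\le\Delta$, with $z^M=\sigma_i\Delta$ at the end of epoch $i$.

The walk has long-run frequency $1/M$ at each interior state and $1/(2M)$ at each endpoint. Over the visits to an interior state, both $\sigma_i$ and $\sigma_{i-1}$ average to zero, the latter by reversibility. By the ergodic theorem, the average consumption of $v<M$ tends almost surely to

$$\frac{M-1-v}{M}+\frac1{2M}+\frac1{2M}=e^{v,\rm ref}.$$

Hence $\max_t|z^v_t|=o(R)$, and the sequence is rejectable with probability tending to one.

**3. Comparison.** Suppose a policy succeeds on all rejectable sequences, and consider such a realization. In each step of epoch $i$, the clairvoyant maximizes

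$$\sum_{v<M}(M-v)e^v+(M-k_i)e^M$$

over all admissible inputs, because it serves the largest coefficients first. Let $y_{[i]}$ and $\delta_{[i]}$ be the values of $y$ and $y-z$ at the end of epoch $i$. Then

$$\sum_{v<M}(M-v)\big(\delta^v_{[i]}-\delta^v_{[i-1]}\big)+(M-k_i)\big(\delta^M_{[i]}-\delta^M_{[i-1]}\big)\ge0.$$

Summing by parts gives

$$\sum_{v<M}(M-v)\delta^v_{[R]}+(M-k_{R+1})\delta^M_{[R]}+\sum_{i=1}^R\sigma_i\delta^M_{[i]}\ge0.$$

Since $|\delta^v|\le(K+1)D_v$ and $\sigma_i\delta^M_{[i]}=\sigma_iy^M_{[i]}-\Delta$, we obtain

$$R\Delta\le\sum_{i=1}^R\sigma_iy^M_{[i]}+M^2(K+1)\varepsilon R+M(K+1)\Delta. \tag{10}$$

Let $\xi_i$ be the policy's value of $y^M$ exactly $N$ steps before the end of epoch $i$, or $0$ if the policy has failed by then. Then $\xi_i$ depends only on $k_1,\dots,k_i$, and $|\xi_i|\le K\Delta$. On rejectable realizations, $|y^M_{[i]}-\xi_i|\le N/2$.

The sum of $\sigma_i\xi_i$ over epochs with $0<k_i<M$ is a martingale with variance at most $RK^2\Delta^2$. By Chebyshev's inequality, it is at most $R^{2/3}$ with probability tending to one, uniformly over policies. The remaining epochs number $R/M+o(R)$, and each contributes at most $K\Delta$.

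For large $R$, some rejectable realization satisfies both estimates. Dividing (10) by $R$ then gives

$$\Delta\le K\Delta/M+N/2+M^2(K+1)\varepsilon+o(1),$$

which contradicts (9) for all sufficiently large $R$, independently of the policy. ∎
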